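\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\setlist[enumerate]{label=(\roman*)}

\title{The exact worst-case strong error of the\\ stochastic momentum optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
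\noindent
Momentum is part of most optimizers used to train deep neural networks. Gallon and
Jentzen recently bounded the mean square error of stochastic gradient descent (SGD)
with a fixed momentum parameter, assuming one-point convexity, a growth bound, and an
a priori moment bound along the trajectory. We remove the need for the a priori bound,
allow the momentum parameter to tend to one, and solve the resulting worst-case
problem. We characterize the polynomial schedules for which their estimate holds. For
each of them we find, in closed form, the optimal exponent of the initialization term
and the optimal constant of the mini-batch term. We also treat inverse-linear step
sizes and prove $L^p$ rates for every $p>1$.
\end{abstract}

\tableofcontents

\section{Introduction}

Deep neural networks are usually trained by moving along an exponential average of past
stochastic gradients. This device goes back to Polyak \cite{Polyak} and is built into
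optimizers such as Adam \cite{Adam}. Its simplest instance is \emph{stochastic gradient
descent} (SGD) with momentum.

Gallon and Jentzen \cite[Theorem~1.1]{GJ} analyze this method for mean fields which are
one-point convex and satisfy a growth bound, but need not be continuous or gradients.
For a fixed momentum parameter $\alpha$, step sizes $\Gamma n^{-\lambda}$ with
$\lambda\in(0,1)$, and mini-batch size $J$, they find a constant $\fC$ such that the
iterates $\Theta^J_n$ and the solution $\vartheta$ satisfy
\begin{equation}\label{eq:GJ}
 \E\bigl[\|\Theta^J_n-\vartheta\|^2\bigr]
 \le \fC\bigl(\exp(-\fC^{-1}n^{1-\lambda})+J^{-1}n^{-\lambda}\bigr)
 \qquad\text{for all }J,n\in\N .
\end{equation}
They assume that the stochastic gradients have bounded second moments along the
trajectory, and their constants in both terms degenerate as $\alpha\to1$. It is thus
natural to ask how much momentum \eqref{eq:GJ} tolerates, and how large its two terms
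really are. We answer both questions.

\subsection{Main result: Sharp error analysis for momentum SGD}

We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_p=(\E[\|X\|^p])^{1/p}$. Complex
square roots are principal.

\begin{theorem}[Worst-case error of momentum SGD]\label{thm:main}
Let $\fd\in\N$, $\xi,\vartheta\in\R^\fd$, $\alpha\in[0,1)$, $\kappa\in[0,1]$,
$\lambda\in(0,1)$, $c,\Gamma,\sigma\in(0,\infty)$, $L\in(c,\infty)$,
$\tau\in[0,\infty)$, and put
\[
 \gamma_n=\Gamma n^{-\lambda},\qquad \alpha_n=1-(1-\alpha)n^{-\kappa},\qquad
 \varepsilon=\lim_{n\to\infty}\frac{\gamma_n}{1-\alpha_n}\in[0,\infty].
\]
A \emph{problem} consists of $\delta\in\N$, i.i.d.\ $\R^\delta$-valued random variables
$U_{n,j}$, $(n,j)\in\N_0^2$, and a measurable $G\colon\R^\fd\times\R^\delta\to\R^\fd$
such that $G(\theta,U_{0,1})$ is integrable for every $\theta$. Its mean field is
$g(\theta)=\E[G(\theta,U_{0,1})]$, and its iterates are given by $\Theta_0^J=\xi$,
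$m_0^J=0$, and
\begin{equation}\label{eq:alg}
 m_n^J=\alpha_nm_{n-1}^J+\frac{1-\alpha_n}{J}\sum_{j=1}^JG(\Theta_{n-1}^J,U_{n,j}),
 \qquad \Theta_n^J=\Theta_{n-1}^J-\gamma_nm_n^J .
\end{equation}
Call the problem \emph{admissible} if for all $\theta\in\R^\fd$ and $J,n\in\N$
\begin{gather}
 \langle\theta-\vartheta,g(\theta)\rangle\ge
 \max\bigl\{c\|\theta-\vartheta\|^2,\;L^{-1}\|g(\theta)\|^2\bigr\},\label{eq:coerc}\\
 \|G(\Theta_{n-1}^J,U_{0,1})-g(\Theta_{n-1}^J)\|_2
 \le\sigma+\tau\|\Theta_{n-1}^J-\vartheta\|_2.\label{eq:noise}
\end{gather}
Let $z=c+\ii\sqrt{c(L-c)}$. For $\varepsilon<\infty$ and for $\varepsilon(L-c)<1$,
respectively, put
\begin{equation}\label{eq:constants}
 r_*=\Re\frac{2z}{1+\sqrt{1-4\varepsilon z}}
 \qquad\text{and}\qquad
 K_*=\frac{1}{2c\bigl(1-\sqrt{\varepsilon(L-c)}\,\bigr)} .
\end{equation}
Then the following statements hold.
\begin{enumerate}
\item\label{it:upper} If $\varepsilon(L-c)<1$, then $r_*>0$, and for every admissible
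problem and all $r\in(0,r_*)$, $K>K_*$ there is $\fC\in(0,\infty)$ such that for all
$J,n\in\N$
\begin{equation}\label{eq:main}
 \E\bigl[\|\Theta_n^J-\vartheta\|^2\bigr]\le
 \fC\exp\Bigl(-\frac{2r\Gamma}{1-\lambda}n^{1-\lambda}\Bigr)
 +K\,\frac{\sigma^2\Gamma}{Jn^{\lambda}} .
\end{equation}
\item\label{it:K} If $\varepsilon(L-c)<1$ and $\fd\ge3$, then for every $J\in\N$ there
is an admissible problem with
$\lim_{n\to\infty}J\gamma_n^{-1}\E[\|\Theta_n^J-\vartheta\|^2]=K_*\sigma^2$.
\item\label{it:r} If $\fd\ge2$ and $\xi\ne\vartheta$, then there is a noise-free
admissible problem for which
$n^{\lambda-1}\log\|\Theta_n^J-\vartheta\|\to-r_*\Gamma/(1-\lambda)$ if
$\varepsilon<\infty$, and $\|\Theta_n^J\|\to\infty$ if $\varepsilon(L-c)>1$.
\item\label{it:iff} If $\fd\ge2$ and $\xi\ne\vartheta$, then every admissible problem
satisfies \eqref{eq:GJ} for some $\fC$ if and only if $\varepsilon(L-c)<1$.
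\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is proved in Subsection~\ref{sec:sublinear}. By \ref{it:K} and
\ref{it:r}, the bound \eqref{eq:main} is false for $K<K_*$ and for $r>r_*$. We now
discuss the hypotheses and the three regimes of the theorem.

Condition \eqref{eq:noise} follows from the pointwise bound
$\|G(\theta,U_{0,1})-g(\theta)\|_2\le\sigma+\tau\|\theta-\vartheta\|$, which can be
checked without knowing the iterates. It also follows, with $\sigma=\mathfrak c$ and
$\tau=0$, from the hypothesis
$\sup_{J,n}\|G(\Theta^J_{n-1},U_{0,1})\|_2\le\mathfrak c$ of \cite{GJ}. The convexity
and growth hypothesis of \cite{GJ} forces $c\le1$ and gives \eqref{eq:coerc} for every
$L>1/c$. Hence the case $\kappa=0$ of \ref{it:upper} contains \cite[Theorem~1.1]{GJ}.

If $\kappa<\lambda$, which includes fixed momentum, then $\varepsilon=0$, $2r_*=2c$,
and $K_*=1/(2c)$. The corresponding values in \cite[Subsection~3.1]{GJ} are
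$(1-\alpha)c$ and $4(2-\alpha)/((1-\alpha)c)$. For $\alpha=0.9$ we thus gain the
factors $20$ and $88$.

If $\kappa=\lambda$, then $\varepsilon=\Gamma/(1-\alpha)$. Momentum now multiplies the
worst-case noise term by exactly $(1-\sqrt{\varepsilon(L-c)})^{-1}$, and \eqref{eq:GJ}
breaks down when $\Gamma(L-c)$ reaches $1-\alpha$.

If $\kappa>\lambda$, then $\varepsilon=\infty$, and the method can diverge however small
$\Gamma$ is.

Two further results complement Theorem~\ref{thm:main}. Theorem~\ref{thm:Lp} gives $L^p$
rates for all $p>1$ and so covers noise of infinite variance. Corollary~\ref{cor:one}
treats $\lambda=1$. For fixed momentum it gives the rate $1/n$ when $2c\Gamma>1$, in
place of the condition $(1-\alpha)c\Gamma>1$ of \cite[Subsection~3.2]{GJ}, and it shows
that the rate fails when $2c\Gamma<1$.

Optimality always refers to the class \eqref{eq:coerc}--\eqref{eq:noise}. The example
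in \ref{it:r} is linear but not a gradient field, and for $\varepsilon>0$ the example in
\ref{it:K} is only measurable. We do not optimize $\fC$.

\subsection{Literature review}

Besides \cite{GJ}, the closest work is that of Gadat, Panloup, and Saadane \cite{GPS}.
Up to the order of the updates, their exponential memory scheme is our regime
$\kappa=\lambda$. For smooth strongly convex objectives they prove a mean square bound
of order $\gamma_n$ and a central limit theorem. For $\lambda<1$ and isotropic noise,
their limiting covariance of the iterates does not depend on $\varepsilon$.
Theorem~\ref{thm:main} shows that the class \eqref{eq:coerc} behaves differently. To our
knowledge, the exact last-iterate constant for this class, and the characterization in
\ref{it:iff}, are new.

Without momentum, the constant $1/(2c)$ and the threshold $2c\Gamma>1$ go back to Chung
\cite{Chung}. Strong $L^p$ rates for plain SGD are proved in \cite{JKNW}, and for
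infinite variance in \cite{WGZSE}. Momentum SGD is compared with plain SGD on smooth
objectives in \cite{YYS,LGY}. Recent work treats momentum under heavy-tailed noise
\cite{Liu,YSI} and proves $L^p$ contraction of coupled trajectories for constant step
sizes and Lipschitz stochastic gradients \cite{LZW}.

Our threshold has a deterministic predecessor. Attouch and Maing\'e \cite{AM} study
damped second order equations with a cocoercive operator under a sharp condition which
reads $\varepsilon L<1$ in our notation. Planar rotations are the standard
counterexamples in that setting, and we use them too. For constant parameters,
quadratic Lyapunov functions and the circle criterion give stability results for
sector-bounded gradients \cite{LRP,UPS}. The noise amplification of such methods is
studied in \cite{MRJ,VSL}. Our Lemma~\ref{lem:contract} belongs to this tradition.

We borrow several other devices. The shifted iterate $y_n$ below is standard (see, for
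instance, \cite{GFJ,LGY}), and tracking three second moments is the approach of
\cite{GJ}. One-point conditions leave much freedom to prescribe a field along a
trajectory, and this is used for deterministic lower bounds in \cite{GIGM}. The main new
steps here are the positivity result in Lemma~\ref{lem:pos}, the recursion in
Proposition~\ref{prop:H}, and the extremal problem in Proposition~\ref{prop:K}.

\subsection{Structure of this article}

Section~\ref{sec:2} fixes the framework, proves the $L^p$ bounds, and constructs a
Lyapunov functional whose coefficients depend on the remaining training time.
Section~\ref{sec:3} turns this functional into the sharp upper bound, proves the
matching lower bounds, and specializes to $\lambda<1$ and $\lambda=1$.

\section{SGD with a momentum schedule: framework and Lyapunov analysis}\label{sec:2}

After fixing notation in Subsection~\ref{sec:frame}, we obtain error bounds of the
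correct order in Subsection~\ref{sec:moments}. They control the remainders in the finer
recursion of Subsection~\ref{sec:lyap}.

\subsection{Framework}\label{sec:frame}

\begin{setting}\label{set}
Use the notation of Theorem~\ref{thm:main}, but allow $\lambda\in(0,1]$. Consider a
problem which satisfies \eqref{eq:coerc}. Put $s=0$ if $\lambda<1$ and $s=1/(2\Gamma)$
if $\lambda=1$, and let
\[
 \beta_n=1-\alpha_n,\qquad \varepsilon_n=\gamma_n/\beta_n,\qquad
 t_n=\textstyle\sum_{j=1}^n\gamma_j,\qquad \omega=\sqrt{c(L-c)} .
\]
Suppressing $J$, write $m_n=m_n^J$, $x_n=\Theta_n^J-\vartheta$,
$g_n=g(\Theta_{n-1}^J)$, and
\[
 h_n=g_n-cx_{n-1},\qquad
 D_n=\frac1J\sum_{j=1}^JG(\Theta_{n-1}^J,U_{n,j})-g_n,\qquad
 V_n=\frac{\sigma^2\gamma_n}{J}.
\]
Let $\mathcal F_n$ be generated by the $U_{i,j}$ with $1\le i\le n$. For
$p\in(1,\infty)$ let $(\mathrm N_p)$ be the condition that \eqref{eq:noise} holds for
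all $J,n\in\N$ with $\|\cdot\|_p$ in place of $\|\cdot\|_2$.
\end{setting}

\begin{remark}[Explanation and conventions]
Here $t_n$ is the training time, $h_n$ is the deviation from the linear field
$c(\theta-\vartheta)$, $D_n$ is the mini-batch noise, and $V_n$ is the scale of the
error caused by this noise. The number $s$ describes the decay of $V_n$, since
\begin{equation}\label{eq:s}
 V_{n-1}/V_n=\gamma_{n-1}/\gamma_n=1+2s\gamma_n+o(\gamma_n).
\end{equation}
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. The bounds they stand for,
the generic constants $C$, and the meaning of ``large $n$'' are deterministic. They are
uniform in $J$ unless $J$ is explicitly fixed. We often use that
$\|g_n\|\le L\|x_{n-1}\|$, which follows from \eqref{eq:coerc} and the Cauchy--Schwarz
inequality.
\end{remark}

\begin{lemma}\label{lem:const}
Assume Setting~\ref{set} and $\varepsilon<\infty$. Then $r_*$ has the same sign as
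$1-\varepsilon(L-c)$. For $r\in[0,r_*)$ the numbers
\[
 c_r=c-r+\varepsilon r^2,\qquad q_r=1-2\varepsilon r,\qquad
 k_r=\omega\sqrt{\varepsilon/c_r}
\]
satisfy $0<c_r\le c$ and $k_r<q_r$, and for all $n\in\N$
\begin{equation}\label{eq:h}
 \langle x_{n-1},h_n\rangle\ge0,\qquad
 \varepsilon\|h_n\|^2\le k_r^2c_r\|x_{n-1}\|^2
 +(k_r^2-\varepsilon c_r)\langle x_{n-1},h_n\rangle .
\end{equation}
\end{lemma}

\begin{proof}
The first inequality in \eqref{eq:h} is part of \eqref{eq:coerc}. If $\varepsilon=0$,
then $r_*=c$ and the other claims are immediate. Let $\varepsilon>0$ and write
$\sqrt{1-4\varepsilon z}=a-\ii b$. Then $a,b>0$ and
\[
 a^2-b^2=1-4\varepsilon c,\qquad ab=2\varepsilon\omega,\qquad
 r_*=(1-a)/(2\varepsilon).
\]
The strictly increasing function $u\mapsto u^2-4\varepsilon^2\omega^2/u^2$ on
$(0,\infty)$ equals $1-4\varepsilon c$ at $a$ and
$1-4\varepsilon c\cdot\varepsilon(L-c)$ at $1$. This gives the sign of $r_*$.

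For $r\in[0,r_*)$ we have $q_r>a$. Hence
$4\varepsilon c_r=q_r^2-1+4\varepsilon c>b^2$ and $k_r<2\varepsilon\omega/b=a<q_r$.
Also $c_r\le c$, because $\varepsilon r<1/2$. Finally,
$\|g_n\|^2\le L\langle x_{n-1},g_n\rangle$ is equivalent to
\[
 \|h_n\|^2\le\omega^2\|x_{n-1}\|^2+(L-2c)\langle x_{n-1},h_n\rangle,
\]
and $\varepsilon(L-2c)=\varepsilon\omega^2/c-\varepsilon c\le k_r^2-\varepsilon c_r$.
\end{proof}

If $\varepsilon<\infty$ and $s<r_*$, we may therefore define
\begin{equation}\label{eq:Ks}
 K_s=\frac1{2c_s(q_s-k_s)}\in(0,\infty).
\end{equation}
For $s=0$ this is the constant $K_*$ in \eqref{eq:constants}.

\subsection{Contraction and moment estimates}\label{sec:moments}

We begin with two known facts and recall their short proofs. The first is a form of
Chung's lemma \cite{Chung}. For the second compare \cite{vBE,Rio}.

\begin{lemma}\label{lem:chung}
Let $b\in\R$ and let $(u_n)$, $(\eta_n)$ be real sequences with $\sum_n\eta_n=\infty$.
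Assume for large $n$ that $\eta_n\in[0,1]$ and
$u_n\le(1-\eta_n)u_{n-1}+\eta_n(b+o(1))$. Then $\limsup_nu_n\le b$.
\end{lemma}

\begin{proof}
For every $b'>b$ and all large $n$ we have $(u_n-b')^+\le(1-\eta_n)(u_{n-1}-b')^+$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $p\in(1,\infty)$ and $\bar p=\min\{p,2\}$. There is $C_p\ge1$ such that all random
vectors $X,Y\in L^p$ in a Euclidean space with $\E[Y\mid X]=0$ satisfy
$\|X+Y\|_p^{\bar p}\le\|X\|_p^{\bar p}+C_p\|Y\|_p^{\bar p}$.
\end{lemma}

\begin{proof}
For $p\le2$ the gradient of $\|\cdot\|^p$ is $(p-1)$-H\"older continuous. Thus
$\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\langle x,y\rangle+C_p\|y\|^p$, and we take
expectations. For $p>2$ we may assume $\|X\|_p>0$. The convex function
$F(t)=\E[\|X+tY\|^p]$ has $F'(0)=0$, so it is positive. H\"older's inequality gives
$F''\le p(p-1)F^{1-2/p}\|Y\|_p^2$. Hence $(F^{2/p})''\le2(p-1)\|Y\|_p^2$, and we
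integrate twice.
\end{proof}

The cases $\varepsilon=0$ and $\varepsilon>0$ require different coordinates. A tilde
marks the result of step $n$ when $D_n$ is replaced by $0$. Such a quantity is
$\mathcal F_{n-1}$-measurable.

\begin{lemma}\label{lem:coord0}
Assume Setting~\ref{set} and $\varepsilon=0$. Put
$w_n=\alpha_{n+1}\varepsilon_{n+1}m_n$, $y_n=x_n-w_n$,
$a_n=\alpha_{n+1}\varepsilon_{n+1}/\varepsilon_n$, and $d_n=a_n-\alpha_n$. Then
$d_n=O(\gamma_n)$ and
\begin{equation}\label{eq:yw}
\begin{split}
 w_n&=a_n\bigl(w_{n-1}+\gamma_n(g_n+D_n)\bigr),\\
 y_n&=y_{n-1}-d_nw_{n-1}-(1+d_n)\gamma_n(g_n+D_n).
\end{split}
\end{equation}
With $R_n=\gamma_n\|w_{n-1}\|(\|y_{n-1}\|+\|w_{n-1}\|)+\gamma_n^2\|y_{n-1}\|^2$ we have
\begin{align}
 \|\widetilde y_n\|^2&=(1-2c\gamma_n)\|y_{n-1}\|^2
   -2\gamma_n\langle x_{n-1},h_n\rangle+O(R_n),\label{eq:y2}\\
 \|\widetilde w_n\|^2&\le(1-\beta_n)\|w_{n-1}\|^2+O(R_n).\label{eq:w2}
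\end{align}
\end{lemma}

\begin{proof}
The schedules give $d_n=O(1/n)=O(\gamma_n)$. By \eqref{eq:alg},
$\varepsilon_nm_n=w_{n-1}+\gamma_n(g_n+D_n)$. Since $w_n=a_n\varepsilon_nm_n$ and
$y_n=x_{n-1}-(\beta_n+a_n)\varepsilon_nm_n$, we obtain \eqref{eq:yw}. For
\eqref{eq:y2} and \eqref{eq:w2}, expand the squares and use
$\|g_n\|\le L(\|y_{n-1}\|+\|w_{n-1}\|)$, $a_n^2\le1-\beta_n+O(\gamma_n)$, and
\[
 \langle y_{n-1},g_n\rangle=c\|y_{n-1}+w_{n-1}\|^2+\langle x_{n-1},h_n\rangle
 -\langle w_{n-1},g_n\rangle.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:coord1}
Assume Setting~\ref{set} and $\varepsilon\in(0,\infty)$. Let $r\in[0,r_*)$ and put
$v_n=\varepsilon(m_n-rx_n)$ and $b_n=(-\beta_n,1+r\gamma_n)^\top$. Then
\begin{equation}\label{eq:xv}
 \binom{x_n}{v_n}=B_n\binom{x_{n-1}}{v_{n-1}}+\gamma_nb_n\otimes(h_n+D_n).
\end{equation}
Here $B_n$ is a deterministic $2\times2$ matrix acting blockwise, its second column is
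$\alpha_nb_n$, and
\begin{equation}\label{eq:B}
 B_n=(1-r\gamma_n)I+\gamma_nB+O(\gamma_n^2),\qquad
 B=\begin{pmatrix}0&-1/\varepsilon\\ c_r&-q_r/\varepsilon\end{pmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\kappa=\lambda$, so $\beta_n=\gamma_n/\varepsilon$. By \eqref{eq:alg},
\begin{gather*}
 x_n=x_{n-1}-\beta_n\,\varepsilon m_n,\qquad
 v_n=-\varepsilon rx_{n-1}+(1+r\gamma_n)\,\varepsilon m_n,\\
 \varepsilon m_n=(\alpha_n\varepsilon r+c\gamma_n)x_{n-1}+\alpha_nv_{n-1}
 +\gamma_n(h_n+D_n).
\end{gather*}
Thus \eqref{eq:xv} holds with the columns
$(1,-\varepsilon r)^\top+(\alpha_n\varepsilon r+c\gamma_n)b_n$ and $\alpha_nb_n$.
Expanding them in $\gamma_n$ gives \eqref{eq:B}.
\end{proof}

From now on let $Z_n=(y_n,w_n)$ if $\varepsilon=0$, and $Z_n=(x_n,m_n)$ if
$\varepsilon\in(0,\infty)$. In both cases $\|x_n\|\le2\|Z_n\|$, and
$Z_n-\widetilde Z_n$ is the image of $D_n$ under a deterministic linear map of norm
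$O(\gamma_n)$.

\begin{lemma}\label{lem:contract}
Assume Setting~\ref{set} and $\varepsilon<\infty$, and let $r\in(0,r_*)$. Then there is
a positive definite quadratic form $Q$ on $\R^{2\fd}$ such that
$Q(\widetilde Z_n)\le(1-2r\gamma_n+o(\gamma_n))\,Q(Z_{n-1})$.
\end{lemma}

\begin{proof}
If $\varepsilon=0$, take $Q=\|y\|^2+\|w\|^2$. Add \eqref{eq:y2} and \eqref{eq:w2}, and
use
\[
 C\gamma_n\|y\|\|w\|\le\tfrac14\beta_n\|w\|^2+C^2\varepsilon_n\gamma_n\|y\|^2 .
\]
The claim follows since $\langle x_{n-1},h_n\rangle\ge0$, $\gamma_n=o(\beta_n)$, and
$r<c$.

If $\varepsilon>0$, write $q=q_r$ and use the coordinates of Lemma~\ref{lem:coord1}.
Take $Q=\|qx-v\|^2+\|v\|^2+2\varepsilon c_r\|x\|^2$. With
$(x,v,h)=(x_{n-1},v_{n-1},h_n)$, equations \eqref{eq:xv} and \eqref{eq:B} give
$Q(\widetilde Z_n)=(1-2r\gamma_n+O(\gamma_n^2))Q(Z_{n-1})+2\gamma_nE$, where
\begin{align*}
 E&=-\langle qx-v,c_rx+h\rangle+\langle v,c_rx-\tfrac q\varepsilon v+h\rangle
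   -2c_r\langle x,v\rangle\\
 &=-q\bigl(c_r\|x\|^2+\langle x,h\rangle\bigr)+2\langle v,h\rangle
   -\tfrac q\varepsilon\|v\|^2\\
 &\le-q\bigl(c_r\|x\|^2+\langle x,h\rangle\bigr)+\tfrac\varepsilon q\|h\|^2 .
\end{align*}
By Lemma~\ref{lem:const}, $E\le-(q-k_r^2/q)(c_r\|x\|^2+\langle x,h\rangle)\le0$.
\end{proof}

\begin{theorem}[$L^p$ bounds]\label{thm:Lp}
Assume Setting~\ref{set} and $\varepsilon(L-c)<1$. Let $p\in(1,\infty)$ and
$\bar p=\min\{p,2\}$, and assume $(\mathrm N_p)$. If $s<r<r_*$, then there is $C$ such
that for all $J,n\in\N$
\[
 \|\Theta_n^J-\vartheta\|_p\le2\|Z_n\|_p
 \le C\bigl(e^{-rt_n}+\sigma(\gamma_n/J)^{1-1/\bar p}\bigr).
\]
If $p=2$ and $0<r<r_*\le s$, then the same holds with the right-hand side $Ce^{-rt_n}$.
\end{theorem}

\begin{proof}
Choose $r'\in(r,r_*)$, let $Q$ be the form from Lemma~\ref{lem:contract} for $r'$, and
put $u_n=\|Q(Z_n)^{1/2}\|_p^{\bar p}$. Since
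$\|D_n\|_p\le\sigma+\tau\|x_{n-1}\|_p$, induction shows that $\sup_Ju_n<\infty$ for
every $n$. Given $\mathcal F_{n-1}$, the variables
$G(\Theta^J_{n-1},U_{n,j})-g_n$ are independent and centered. Repeated use of
Lemma~\ref{lem:mart} therefore gives
$\|D_n\|_p^{\bar p}\le CJ^{1-\bar p}(\sigma^{\bar p}+u_{n-1})$.

Now apply Lemma~\ref{lem:mart} in the norm $Q^{1/2}$ to $\widetilde Z_n$ and
$Z_n-\widetilde Z_n$. Since $\gamma_n^{\bar p}=o(\gamma_n)$, we get
\begin{equation}\label{eq:un}
 u_n\le(1-\bar pr'\gamma_n+o(\gamma_n))u_{n-1}
 +C\gamma_n\sigma^{\bar p}(\gamma_n/J)^{\bar p-1}.
\end{equation}
In the first case put $\Psi_n=e^{-\bar prt_n}+\sigma^{\bar p}(\gamma_n/J)^{\bar p-1}$.
In the second case put $\Psi_n=e^{-2rt_n}$. There $\lambda=1$ and $2r\Gamma<1$, so
$\gamma_n=O(\Psi_n)$. In both cases the last term in \eqref{eq:un} is
$O(\gamma_n\Psi_n)$, and $\Psi_{n-1}/\Psi_n\le1+\bar pr\gamma_n+o(\gamma_n)$. In the
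first case this uses \eqref{eq:s} and $2s(\bar p-1)\le\bar pr$. Hence, for large $n$,
\[
 u_n/\Psi_n\le\bigl(1-(r'-r)\gamma_n\bigr)u_{n-1}/\Psi_{n-1}+C\gamma_n .
\]
By Lemma~\ref{lem:chung} the sequence $\sup_J(u_n/\Psi_n)$ is bounded.
\end{proof}

\subsection{A two-time Lyapunov recursion}\label{sec:lyap}

Passing from $Q(Z_n)$ to $\|x_n\|^2$ loses a constant factor. To avoid this loss, we use
a quadratic form which depends on the remaining training time and reduces to $\|x\|^2$
at the end. Its coefficients solve a third order differential equation and may
oscillate. The next lemma shows that two combinations of them never change sign, for
any parameters in the stable range.

\begin{lemma}\label{lem:pos}
Let $0<k<q$, $\nu>0$, and
\[
 P(\zeta)=\zeta(\zeta+q)(\zeta+2q-k)+4\nu(\zeta+q-k).
\]
Let $\phi$ solve $P(\frac{d}{dt})\phi=0$ with $\phi(0)=\phi'(0)=0$ and $\phi''(0)=1$.
Then $\phi$ and its derivatives decay exponentially,
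$\int_0^\infty\phi=1/(4\nu(q-k))$, and on $[0,\infty)$
\begin{equation}\label{eq:pos}
 \phi\ge0\qquad\text{and}\qquad\phi'+(2q-2k+\nu/k)\phi\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
We have $P(0)>0$ and $P(k-q)=-kq(q-k)<0$. Hence there are $\rho\in(0,q-k)$ and
$\mu,A\in\R$ with $P(\zeta)=(\zeta+\rho)((\zeta+\mu)^2+A)$. Comparing coefficients gives
\[
 2\mu+\rho=3q-k,\qquad \mu^2+A+2\mu\rho=q(2q-k)+4\nu,\qquad \rho(\mu^2+A)=P(0).
\]
Thus $\mu>q$ and $\mu^2+A>0$, so all roots of $P$ have negative real part. This proves
the decay. Integrating the differential equation then gives $P(0)\int_0^\infty\phi=1$.
Moreover, $\mu^2+2\mu\rho\ge2\mu q-q^2+q\rho=q(2q-k)$. With $\Delta=\mu-\rho$ we obtain
\begin{equation}\label{eq:roots}
 A\le4\nu\qquad\text{and}\qquad\Delta>k .
\end{equation}

Let $\psi(t)=e^{\rho t}\phi(t)$. Since $\rho<2q-2k$, it suffices to prove that
$\psi\ge0$ and $\psi'+(\nu/k)\psi\ge0$. We have $\psi(0)=\psi'(0)=0$, $\psi''(0)=1$, and
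$((\frac d{dt}+\Delta)^2+A)\psi'=0$. If $A\le0$, then $e^{\Delta t}\psi'(t)$ equals $t$
or $\sinh(\sqrt{-A}\,t)/\sqrt{-A}$. In that case $\psi'\ge0$ and both claims follow.

If $A=\theta^2$ with $\theta>0$, then
\[
 \psi'(t)=e^{-\Delta t}\frac{\sin\theta t}{\theta},\qquad
 \psi(t)=\frac{e^{-\Delta t}}{\Delta^2+\theta^2}
 \Bigl[e^{\Delta t}-\cos\theta t-\frac\Delta\theta\sin\theta t\Bigr].
\]
The bracket is at least $e^{\Delta t}-1-\Delta t\ge0$, so $\psi\ge0$. It remains to
consider times $t$ with $\sin\theta t<0$. For these,
$\theta t\ge\pi+|\sin\theta t|\ge4|\sin\theta t|$ and $\theta^2t^2\ge\pi^2>6$. The
bracket is then at least
\[
 e^{\Delta t}-1\ge\Delta t\,(1+\Delta^2t^2/6)\ge\Delta t\,(1+\Delta^2/\theta^2).
\]
Together with \eqref{eq:roots} this yields
\[
 \psi(t)\ge\frac{\Delta t}{\theta^2}e^{-\Delta t}
 \ge\frac{4\Delta}{\theta^2}|\psi'(t)|\ge\frac k\nu|\psi'(t)|.\qedhere
\]
\end{proof}

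\begin{prop}\label{prop:H}
Assume Setting~\ref{set}, $(\mathrm N_2)$, $\varepsilon<\infty$, and $s<r<r_*$. Put
$\varrho_n=1+e^{-2rt_n}/V_n$. Then there are functions $H_n\colon[0,\infty)\to\R$ such
that, uniformly in $t\ge0$ and $J\in\N$,
\begin{gather}
 H_n(0)=\E[\|x_n\|^2]/V_n+o(\varrho_n),\qquad
 |H_n(t)|\le Ce^{-\eta t}\varrho_n,\label{eq:Hends}\\
 H_n(t)\le H_{n-1}(t+\gamma_n)+\gamma_nf(t)+o(\gamma_n\varrho_n).\label{eq:Hrec}
\end{gather}
Here $\eta>0$ and the continuous function $f\ge0$ do not depend on $J$, and
$\int_0^\infty f=K_s$.
\end{prop}

\begin{proof}
Let $\Psi_n=V_n\varrho_n=V_n+e^{-2rt_n}$. Then $\Psi_{n-1}/\Psi_n=1+O(\gamma_n)$, and
$\E[\|Z_n\|^2]\le C\Psi_n$ by Theorem~\ref{thm:Lp}. Conditional independence and
$(\mathrm N_2)$ give
\begin{equation}\label{eq:D}
 \gamma_n\E[\|D_n\|^2]\le\frac{\gamma_n}J\bigl(\sigma+C\Psi_n^{1/2}\bigr)^2
 \le\bigl(V_n^{1/2}+C(\gamma_n\Psi_n)^{1/2}\bigr)^2=V_n+o(\Psi_n).
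\end{equation}
Below, the cross terms with $D_n$ vanish in expectation because
$\E[D_n\mid\mathcal F_{n-1}]=0$.

\emph{The case $\varepsilon=0$.} By \eqref{eq:yw}, \eqref{eq:w2}, and \eqref{eq:D}, the
bounded sequence $W_n=\sup_J(\E[\|w_n\|^2]/\Psi_n)$ satisfies
$W_n\le(1-\beta_n)W_{n-1}+O(\gamma_n)$. Since $\gamma_n=o(\beta_n)$,
Lemma~\ref{lem:chung} gives $W_n\to0$. The Cauchy--Schwarz inequality then shows that
$\E[R_n]=o(\gamma_n\Psi_n)$ and $\E[\|x_n\|^2]=\E[\|y_n\|^2]+o(\Psi_n)$. Put
$u_n=\E[\|y_n\|^2]/V_n$. From \eqref{eq:s}, \eqref{eq:yw}, and \eqref{eq:y2} we obtain
\begin{equation}\label{eq:u0}
 u_n=(1-2(c-s)\gamma_n)u_{n-1}
 -\frac{2\gamma_n}{V_n}\E[\langle x_{n-1},h_n\rangle]
 +\frac{\gamma_n^2}{V_n}\E[\|D_n\|^2]+o(\gamma_n\varrho_n).
\end{equation}
By \eqref{eq:h} and \eqref{eq:D}, the claims hold with $f(t)=e^{-2(c-s)t}$ and
$H_n(t)=f(t)u_n$.

\emph{The case $\varepsilon>0$.} Use Lemma~\ref{lem:coord1} with $s$ in place of $r$.
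Write $q=q_s$, $k=k_s\in(0,q)$, $\nu=\varepsilon c_s$, and
\[
 X_n=\frac{\E[\|x_n\|^2]}{V_n},\quad Y_n=\frac{\E[\langle x_n,v_n\rangle]}{V_n},\quad
 M_n=\frac{\E[\|v_n\|^2]}{V_n},\quad
 S_n=\frac{\varepsilon\E[\langle x_n,h_{n+1}\rangle]}{V_n}.
\]
These numbers are $O(\varrho_n)$, and $S_n\ge0$. For $(x,v,h)=(x_{n-1},v_{n-1},h_n)$,
Young's inequality and \eqref{eq:h} give
\[
 2\varepsilon\langle v,h\rangle\le k\|v\|^2+\frac{\varepsilon^2}k\|h\|^2
 \le k\|v\|^2+k\nu\|x\|^2+\Bigl(k-\frac\nu k\Bigr)\varepsilon\langle x,h\rangle .
\]
Take second moments in \eqref{eq:xv} and use this bound, \eqref{eq:B}, and
\eqref{eq:D}. The factor $(1-s\gamma_n)^2$ cancels against \eqref{eq:s} to first order.
With $X,Y,M,S$ evaluated at $n-1$, we get
\begin{equation}\label{eq:XYM}
\begin{split}
 X_n&=X-2\beta_nY+o(\gamma_n\varrho_n),\\
 Y_n&=Y+\beta_n(\nu X-qY-M+S)+o(\gamma_n\varrho_n),\\
 M_n&\le M+\beta_n\bigl(k\nu X+2\nu Y-(2q-k)M+(k-\tfrac\nu k)S\bigr)
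      +\gamma_n+o(\gamma_n\varrho_n).
\end{split}
\end{equation}

Let $\phi$ be as in Lemma~\ref{lem:pos} and put
\[
 \phi_3=2\phi,\qquad \phi_2=-\phi_3'-(2q-k)\phi_3,\qquad
 \phi_1=\nu\phi_3-\tfrac12(\phi_2'+q\phi_2).
\]
Then $(\phi_1,\phi_2,\phi_3)(0)=(1,0,0)$ and
\begin{equation}\label{eq:adj}
 \phi_1'=\nu\phi_2+k\nu\phi_3,\qquad
 \phi_2'=-2\phi_1-q\phi_2+2\nu\phi_3,\qquad
 \phi_3'=-\phi_2-(2q-k)\phi_3 .
\end{equation}
Indeed, the last two identities restate the definitions, and the first is
$P(\frac d{dt})\phi=0$. Define
\[
 H_n(t)=\phi_1(t/\varepsilon)X_n+\phi_2(t/\varepsilon)Y_n+\phi_3(t/\varepsilon)M_n,
 \qquad f(t)=\phi_3(t/\varepsilon).
\]
Lemma~\ref{lem:pos} gives \eqref{eq:Hends}, $f\ge0$, and
$\int_0^\infty f=\varepsilon/(2\nu(q-k))=K_s$.

Multiply the three lines of \eqref{eq:XYM} by $\phi_1,\phi_2,\phi_3$, evaluated at
$t/\varepsilon$, and add them. The inequality is preserved because $\phi_3\ge0$. By
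\eqref{eq:adj}, the coefficients of $X,Y,M$ are
\[
 (\phi_i+\beta_n\phi_i')(t/\varepsilon)
 =\phi_i\bigl((t+\gamma_n)/\varepsilon\bigr)+O(\gamma_n^2),\qquad i=1,2,3,
\]
uniformly in $t$. The coefficient of $S$ is
\[
 \beta_n\bigl(\phi_2+(k-\nu/k)\phi_3\bigr)
 =-2\beta_n\bigl(\phi'+(2q-2k+\nu/k)\phi\bigr),
\]
which is nonpositive by \eqref{eq:pos}. Since $S\ge0$, this proves \eqref{eq:Hrec}.
\end{proof}

\section{Sharp error bounds and convergence rates}\label{sec:3}

Subsections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds for
all $\lambda\in(0,1]$. We deduce Theorem~\ref{thm:main} in
Subsection~\ref{sec:sublinear} and its analogue for $\lambda=1$ in
Subsection~\ref{sec:one}.

\subsection{Upper bound}\label{sec:upper}

We sum the recursion of Proposition~\ref{prop:H} over a window of fixed training time.

\begin{theorem}\label{thm:upper}
Assume Setting~\ref{set}, $(\mathrm N_2)$, $\varepsilon<\infty$, and $s<r_*$. Let
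$r<r_*$ and $K>K_s$. Then there is $\fC\in(0,\infty)$ such that for all $J,n\in\N$
\[
 \E[\|\Theta_n^J-\vartheta\|^2]\le\fC e^{-2rt_n}+K\sigma^2\gamma_n/J .
\]
\end{theorem}

\begin{proof}
We may assume $r>s$. With $C$ and $\eta$ from \eqref{eq:Hends}, fix $T>0$ such that
$Ce^{-\eta T}<K-K_s$. For large $n$ let $l$ be the largest index with $t_n-t_l\ge T$.
Then $t_n-t_l\le T+\Gamma$, and $l\to\infty$ and $t_n-t_l\to T$ as $n\to\infty$. Since
$V_j$ is decreasing,
\[
 \max_{l\le j\le n}\varrho_j\le1+e^{2r(T+\Gamma)}(\varrho_n-1).
\]
Apply \eqref{eq:Hrec} at the index $j$ with $t=t_n-t_j$, and sum over $j=l+1,\dots,n$.
The sum telescopes, and \eqref{eq:Hends} yields
\[
 \frac{\E[\|x_n\|^2]}{V_n}\le\sum_{j=l+1}^n\gamma_jf(t_n-t_j)
 +\bigl(Ce^{-\eta T}+o(1)\bigr)\bigl(1+e^{2r(T+\Gamma)}(\varrho_n-1)\bigr).
\]
The Riemann sum converges to $\int_0^Tf\le K_s$. Hence there are $n_0$ and $\fC$,
independent of $J$, such that the right-hand side is at most $K+\fC(\varrho_n-1)$ for
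$n\ge n_0$. This is the claim for $n\ge n_0$. By Theorem~\ref{thm:Lp}, we can enlarge
$\fC$ to cover $n<n_0$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

We first attain the constant $K_s$. For $\varepsilon>0$ the extremal field pushes the
iterate further along its current motion around $\vartheta$, while the noise is
orthogonal to both position and momentum. The field may depend on the position only. We
therefore arrange that the position determines the whole past.

\begin{prop}\label{prop:K}
Let the parameters be as in Setting~\ref{set}, with $\varepsilon<\infty$, $s<r_*$, and
$\fd\ge3$. Fix $J\in\N$. Then there is an admissible problem with
$\E[\|x_n\|^2]/V_n\to K_s$.
\end{prop}

\begin{proof}
For $r\in(s,r_*)$ we have $e^{-2rt_n}=o(V_n)$, so $\varrho_n\to1$. By
Theorem~\ref{thm:upper} it suffices to bound the lower limit. Let the $U_{n,j}$ be
centered with values in $\{2^{1/4},-2^{-1/4}\}$, so that their variance is $1$. The mean
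$\overline U_n=J^{-1}\sum_{j=1}^JU_{n,j}$ takes values in a finite set $\mathcal U$.
Since $\sqrt2$ is irrational, $0\notin\mathcal U$.

If $\varepsilon=0$, let $G(\theta,u)=c(\theta-\vartheta)+\sigma ue$ for a unit vector
$e$. Then \eqref{eq:u0} reads $u_n=(1-2(c-s)\gamma_n)u_{n-1}+\gamma_n+o(\gamma_n)$.
Lemma~\ref{lem:chung}, applied to $-u_n$, and \eqref{eq:Hends} give the claim. From now
on let $\varepsilon>0$, $q=q_s$, and $k=k_s$.

\emph{Step 1: Construction.} We attach a state $(x_{\mathbf u},m_{\mathbf u})$ to every
finite word $\mathbf u$ over $\mathcal U$. The empty word receives
$(\xi-\vartheta,0)$. We process the words one at a time, in order of length. Let
$\mathbf u$ have length $n-1$. Choose orthonormal vectors $e_1,e_2,e_3$ with
\[
 x_{\mathbf u}=\|x_{\mathbf u}\|e_1,\qquad m_{\mathbf u}\in\R e_1+[0,\infty)e_2 .
\]
For a number $\sigma_{\mathbf u}\in((1-\frac1n)\sigma,\sigma)$ put
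\[
 G_{\mathbf u}(u)=cx_{\mathbf u}+\omega\|x_{\mathbf u}\|e_2+u\sigma_{\mathbf u}e_3,
 \qquad u\in\R,
\]
and define for $u\in\mathcal U$
\[
 m_{\mathbf uu}=\alpha_nm_{\mathbf u}+\beta_nG_{\mathbf u}(u),\qquad
 x_{\mathbf uu}=x_{\mathbf u}-\gamma_nm_{\mathbf uu}.
\]
The new positions are distinct from each other. Because $0\notin\mathcal U$, only
finitely many values of $\sigma_{\mathbf u}$ make one of them equal to one of the
finitely many earlier positions. We choose any other value.

All $x_{\mathbf u}$ are now distinct. Set
$G(\vartheta+x_{\mathbf u},u)=G_{\mathbf u}(u)$, and set
$G(\theta,u)=c(\theta-\vartheta)$ for $\theta$ outside this countable set. The function
$G$ is Borel measurable. For all $x$ we have
\[
 \langle x,g(\vartheta+x)\rangle=c\|x\|^2,\qquad
 \|g(\vartheta+x)\|^2\le(c^2+\omega^2)\|x\|^2=cL\|x\|^2,
\]
and $\|G(\vartheta+x,U_{0,1})-g(\vartheta+x)\|_2\le\sigma$. So the problem is
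admissible. Since $G$ is affine in $u$, the pair $(x_n,m_n)$ is the state of the word
$\overline U_1\cdots\overline U_n$.

\emph{Step 2: The Gram matrix.} Use Lemma~\ref{lem:coord1} with $s$ in place of $r$, and
let $V_n\Sigma_n$ be the random $2\times2$ Gram matrix of $(x_n,v_n)$. Let $n\ge2$. By
construction, $h_n$ is orthogonal to $x_{n-1}$, and $D_n$ is orthogonal to $x_{n-1}$,
$v_{n-1}$, and $h_n$. Moreover,
\[
 \langle v_{n-1},h_n\rangle=\omega V_{n-1}\sqrt{\det\Sigma_{n-1}},\qquad
 \gamma_n\|D_n\|^2/V_n\ge\chi_n:=(1-\tfrac1n)^2J\,\overline U_n^{\,2}.
\]
Put $\widehat B_n=(V_{n-1}/V_n)^{1/2}B_n=I+\gamma_nB+o(\gamma_n)$. The second column of
$B_n$ is $\alpha_nb_n$, and $V_{n-1}\ge V_n$. Hence \eqref{eq:xv} gives, in the order of
positive semidefinite matrices,
\[
 \Sigma_n\succeq\widehat B_n\Sigma_{n-1}\widehat B_n^\top
 +\gamma_n\bigl(\chi_n+2\alpha_n\omega\sqrt{\det\Sigma_{n-1}}\bigr)b_nb_n^\top .
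\]
Let $\Phi_{n,j}=\widehat B_n\cdots\widehat B_{j+1}$, with $\Phi_{n,n}=I$, and let
$\Pi_{n,j}=\gamma_j\Phi_{n,j}b_jb_j^\top\Phi_{n,j}^\top\succeq0$. Iteration yields
\begin{equation}\label{eq:gram}
 \Sigma_n\succeq\sum_{j=2}^n
 \bigl(\chi_j+2\alpha_j\omega\sqrt{\det\Sigma_{j-1}}\bigr)\Pi_{n,j}.
\end{equation}

\emph{Step 3: The weights.} The matrix $B$ has negative trace and positive determinant.
In a suitable Euclidean norm we thus have $\|\widehat B_n\|\le1-\eta\gamma_n$ for some
$\eta>0$ and all large $n$. Hence $\|\Phi_{n,j}\|\le Ce^{-\eta(t_n-t_j)}$. The weights
$\gamma_je^{-2\eta(t_n-t_j)}$, $j\le n$, have bounded sums, and their maximum tends to
$0$.

The matrix $\Lambda=\frac1{2q}\operatorname{diag}(1/c_s,\varepsilon)$ satisfies
$B\Lambda+\Lambda B^\top=\operatorname{diag}(0,-1)$. Therefore
$\Lambda=\widehat B_n\Lambda\widehat B_n^\top+\gamma_nb_nb_n^\top+o(\gamma_n)$, and
iterating this identity gives $\sum_{j=2}^n\Pi_{n,j}\to\Lambda$. Consequently, if
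integrable random variables $A_j$ converge in $L^1$ to a constant $A$, then
$\sum_jA_j\Pi_{n,j}\to A\Lambda$ in $L^1$. Furthermore, the $\chi_j$ are independent and
uniformly bounded, $\E[\chi_j]\to1$, and $\sum_j\|\Pi_{n,j}\|^2\to0$. Hence
$\sum_j\chi_j\Pi_{n,j}\to\Lambda$ in $L^2$.

\emph{Step 4: Monotone iteration.} Let $\Sigma^{(0)}_n=0$. For $i\ge0$ and $n\ge1$ let
$\Sigma_n^{(i+1)}$ be the right-hand side of \eqref{eq:gram} with $\Sigma^{(i)}$ in
place of $\Sigma$. The determinant is monotone on positive semidefinite matrices, so
$\Sigma_n\succeq\Sigma_n^{(i)}$ for all $i$ and $n$. By Step~3 and induction on $i$, each
sequence $(\Sigma_n^{(i)})_n$ is uniformly bounded and converges in $L^1$ to
$F_i\Lambda$, where
\[
 F_0=0,\qquad F_{i+1}=1+2\omega\sqrt{\det\Lambda}\,F_i=1+(k/q)F_i .
\]
Since $F_i\to q/(q-k)$, the upper left entries give
\[
 \liminf_{n\to\infty}\frac{\E[\|x_n\|^2]}{V_n}
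 \ge\frac q{q-k}\cdot\frac1{2qc_s}=K_s.\qedhere
\]
\end{proof}

The exponent $r_*$ is attained by a rotation. We have to exclude that the initial value
$m_0=0$ selects a solution which decays faster. The sign of the angular momentum does
this.

\begin{prop}\label{prop:r}
Let the parameters be as in Setting~\ref{set}, with $\fd\ge2$ and $\xi\ne\vartheta$.
Then there is a noise-free admissible problem such that $t_n^{-1}\log\|x_n\|\to-r_*$ if
$\varepsilon<\infty$, and $\|x_n\|\to\infty$ if $\varepsilon(L-c)>1$.
\end{prop}

\begin{proof}
Identify a two-dimensional subspace containing $\xi-\vartheta$ with $\mathbb C$. Let
$x\mapsto G(\vartheta+x,u)$ be the linear map which multiplies by $z$ on this subspace
and by $c$ on its orthogonal complement. Since $\Re z=c$ and $|z|^2=cL$, the problem is
admissible. The iterates stay in $\mathbb C$, and
$\ell_n=\Im(\overline{x_n}\,m_n)$ satisfies
\begin{equation}\label{eq:ell}
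 \ell_n=\Im(\overline{x_{n-1}}\,m_n)=\alpha_n\ell_{n-1}+\beta_n\omega|x_{n-1}|^2 .
\end{equation}
By induction, $\ell_n>0$ and $x_n\ne0$ for all $n\ge1$.

\emph{The case $\varepsilon=0$.} Suppose that $|w_n|>|y_n|$ for all large $n$. For large
$n$ we then have $a_n>0$ and
\[
 I_n:=\Im(\overline{y_n}\,w_n)=\alpha_{n+1}\varepsilon_{n+1}\ell_n\in(0,|w_n|^2].
\]
By \eqref{eq:ell} and \eqref{eq:yw}, $I_n\ge a_nI_{n-1}$ and
$|w_n|\le a_n(1+2|z|\gamma_n)|w_{n-1}|$. Since $a_n(1+2|z|\gamma_n)^2\le1-\beta_n/2$ for
large $n$, it follows that $I_n/|w_n|^2\to\infty$. This is a contradiction.

Hence $|w_{n-1}|\le|y_{n-1}|$ for arbitrarily large $n$. For such $n$ we have
$y_{n-1}\ne0$, and if $n$ is large enough, then \eqref{eq:yw} gives
\[
 |w_n/y_n|\le(1-\beta_n)|w_{n-1}/y_{n-1}|+C\gamma_n\le1 .
\]
So this inequality holds for all large $n$, and Lemma~\ref{lem:chung} gives
$w_n/y_n\to0$. Therefore $x_n/y_n\to1$ and $y_n=(1-z\gamma_n+o(\gamma_n))y_{n-1}$. This
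proves the claim, as $\Re z=c=r_*$.

\emph{The case $\varepsilon\in(0,\infty]$.} Put $\eta_n=\sqrt{\gamma_n\beta_n}$,
$\widehat m_n=\sqrt{\varepsilon_n}\,m_n$, and $b=\varepsilon^{-1/2}\in[0,\infty)$. Then
$\eta_n\to0$, $\sum_n\eta_n=\infty$, and $\beta_n=(b+o(1))\eta_n$. Also
$\varepsilon_n/\varepsilon_{n-1}=1+o(\eta_n)$. Indeed, the ratio equals $1$ if
$\kappa=\lambda$. Otherwise it is $1+O(1/n)$ and $\lambda+\kappa<2$. Thus
\[
 \widehat m_n=(1-b\eta_n+o(\eta_n))\widehat m_{n-1}+\eta_nzx_{n-1},\qquad
 x_n=x_{n-1}-\eta_n\widehat m_n .
\]
Let $\zeta_\pm=\frac12(b\pm\sqrt{b^2-4z})$. These numbers have sum $b$ and product $z$,
and they satisfy $\Re\zeta_-<\Re\zeta_+$ and $\Im\zeta_+<0$. Put
$A_n=\widehat m_n-\zeta_+x_n$. Since $\Im(\widehat m_n/x_n)>0$, we have
$|A_n|\ge|\Im\zeta_+|\,|x_n|>0$. Hence $|x_n|+|\widehat m_n|=O(|A_n|)$, and the
recursions give
\begin{align*}
 A_n&=(1-\zeta_-\eta_n+o(\eta_n))A_{n-1},\\
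 x_n/A_n&=\bigl(1-(\zeta_+-\zeta_-)\eta_n\bigr)x_{n-1}/A_{n-1}-\eta_n+o(\eta_n).
\end{align*}
Lemma~\ref{lem:chung}, applied to $|x_n/A_n+(\zeta_+-\zeta_-)^{-1}|$, shows that
$x_n/A_n$ has a nonzero limit. Therefore
\[
 \log|x_n|=(-\Re\zeta_-+o(1))\textstyle\sum_{j=1}^n\eta_j .
\]
If $\varepsilon<\infty$, then $\eta_n=b\gamma_n$ and $b\Re\zeta_-=r_*$. This number is
negative when $\varepsilon(L-c)>1$, by Lemma~\ref{lem:const}. If $\varepsilon=\infty$,
then $\Re\zeta_-=-\Re\sqrt{-z}<0$. Both claims follow.
\end{proof}

\subsection{Sublinear step sizes}\label{sec:sublinear}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\lambda<1$ we have $s=0$, $K_s=K_*$, and
$t_n=\frac\Gamma{1-\lambda}n^{1-\lambda}+O(1)$. Item~\ref{it:upper} follows from
Lemma~\ref{lem:const} and Theorem~\ref{thm:upper}. Items~\ref{it:K} and~\ref{it:r} follow
from Propositions~\ref{prop:K} and~\ref{prop:r}.

In \ref{it:iff}, sufficiency follows from \ref{it:upper}. Conversely, suppose that
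\eqref{eq:GJ} holds for the problem in \ref{it:r}. Its iterates do not depend on $J$, so
letting $J\to\infty$ gives $\|x_n\|^2\le\fC\exp(-\fC^{-1}n^{1-\lambda})$. By \ref{it:r}
this is impossible if $\varepsilon(L-c)>1$. It is also impossible if
$\varepsilon(L-c)=1$, because then $r_*=0$.
\end{proof}

\subsection{Inverse-linear step sizes}\label{sec:one}

For $\lambda=1$ we have $\varepsilon<\infty$. Both error terms now decay polynomially,
and the number $2r_*\Gamma$ decides which one dominates.

\begin{cor}\label{cor:one}
Assume Setting~\ref{set}, $(\mathrm N_2)$, $\lambda=1$, and $\varepsilon(L-c)<1$. Let
$r\in(0,r_*)$.
\begin{enumerate}
\item If $2r_*\Gamma>1$ and $K>K_s$, where $s=1/(2\Gamma)$, then there is $\fC$ such
that for all $J,n\in\N$
\[
 \E[\|\Theta_n^J-\vartheta\|^2]\le\fC n^{-2r\Gamma}+K\frac{\sigma^2\Gamma}{Jn}.
\]
For $\fd\ge3$ and every $J$, some admissible problem satisfies
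$Jn\,\E[\|\Theta_n^J-\vartheta\|^2]\to K_s\sigma^2\Gamma$.
\item If $2r_*\Gamma\le1$, then there is $\fC$ such that
$\E[\|\Theta_n^J-\vartheta\|^2]\le\fC n^{-2r\Gamma}$ for all $J,n\in\N$.
\item If $\fd\ge2$ and $\xi\ne\vartheta$, then some admissible problem satisfies
$\|\Theta_n^J-\vartheta\|^2=n^{-2r_*\Gamma+o(1)}$.
\end{enumerate}
If $\kappa<1$, and in particular for every fixed momentum parameter, then $r_*=c$, and
the constant in \textup{(i)} is $K_s=\Gamma/(2c\Gamma-1)$.
\end{cor}

\begin{proof}
We have $t_n=\Gamma\log n+O(1)$, and $s<r_*$ is equivalent to $2r_*\Gamma>1$. Item~(i)
follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:K}, item~(ii) from
Theorem~\ref{thm:Lp}, and item~(iii) from Proposition~\ref{prop:r}. For $\kappa<1$ we
insert $\varepsilon=0$ into \eqref{eq:constants} and \eqref{eq:Ks}.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{AM} H.~Attouch and P.-E.~Maing\'e. Asymptotic behavior of second-order
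dissipative evolution equations combining potential with non-potential effects.
\emph{ESAIM Control Optim. Calc. Var.} 17 (2011), 836--857.
\bibitem{vBE} B.~von Bahr and C.-G.~Esseen. Inequalities for the $r$th absolute moment
of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36 (1965),
299--303.
\bibitem{Chung} K.~L.~Chung. On a stochastic approximation method. \emph{Ann. Math.
Statist.} 25 (1954), 463--483.
\bibitem{GPS} S.~Gadat, F.~Panloup, and S.~Saadane. Stochastic heavy ball.
\emph{Electron. J. Stat.} 12 (2018), 461--529.
\bibitem{GJ} D.~Gallon and A.~Jentzen. Strong error analysis for the stochastic momentum
optimizer. arXiv:2608.04245 (2026).
\bibitem{GFJ} E.~Ghadimi, H.~R.~Feyzmahdavian, and M.~Johansson. Global convergence of
the heavy-ball method for convex optimization. arXiv:1412.7457 (2014).
\bibitem{GIGM} C.~Guille-Escuret, A.~Ibrahim, B.~Goujaud, and I.~Mitliagkas. Gradient
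descent is optimal under lower restricted secant inequality and upper error bound.
\emph{NeurIPS} (2022).
\bibitem{JKNW} A.~Jentzen, B.~Kuckuck, A.~Neufeld, and P.~von Wurstemberger. Strong
error analysis for stochastic gradient descent optimization algorithms. \emph{IMA J.
Numer. Anal.} 41 (2021), 455--492.
\bibitem{Adam} D.~P.~Kingma and J.~Ba. Adam: A method for stochastic optimization.
arXiv:1412.6980 (2014).
\bibitem{LZW} Y.~Lee, J.~Zummo, and W.~B.~Wu. A nonlinear time-series theory for
constant-step SGD with momentum. arXiv:2610.16034 (2026).
\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization
algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26 (2016), 57--95.
\bibitem{LGY} Y.~Liu, Y.~Gao, and W.~Yin. An improved analysis of stochastic gradient
descent with momentum. \emph{NeurIPS} (2020).
\bibitem{Liu} Z.~Liu. In-expectation convergence of stochastic gradient methods under
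heavy-tailed noise. arXiv:2606.00520 (2026).
\bibitem{MRJ} H.~Mohammadi, M.~Razaviyayn, and M.~R.~Jovanovi\'c. Robustness of
accelerated first-order algorithms for strongly convex optimization problems.
arXiv:1905.11011 (2019).
\bibitem{Polyak} B.~T.~Polyak. Some methods of speeding up the convergence of iteration
methods. \emph{USSR Comput. Math. Math. Phys.} 4, 5 (1964), 1--17.
\bibitem{Rio} E.~Rio. Moment inequalities for sums of dependent random variables under
projective conditions. \emph{J. Theoret. Probab.} 22 (2009), 146--163.
\bibitem{UPS} V.~Ugrinovskii, I.~R.~Petersen, and I.~Shames. Global convergence and
asymptotic optimality of the heavy ball method for a class of non-convex optimization
problems. arXiv:2202.02914 (2022).
\bibitem{VSL} B.~Van Scoy and L.~Lessard. The speed-robustness trade-off for first-order
methods with additive gradient noise. arXiv:2109.05059 (2021).
\bibitem{WGZSE} H.~Wang, M.~G\"urb\"uzbalaban, L.~Zhu, U.~\c{S}im\c{s}ekli, and
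M.~A.~Erdogdu. Convergence rates of stochastic gradient descent under infinite noise
variance. \emph{NeurIPS} (2021).
\bibitem{YSI} R.~Yamada, N.~Sato, and H.~Iiduka. Vanilla SGD with momentum survives
heavy-tailed noise: Convergence analysis without gradient clipping or normalization.
arXiv:2607.08104 (2026).
\bibitem{YYS} K.~Yuan, B.~Ying, and A.~H.~Sayed. On the influence of momentum
acceleration on online learning. \emph{J. Mach. Learn. Res.} 17 (2016).
\end{thebibliography}}

\end{document}
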